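\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\ecal}{\mathcal E}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Optimal Miss Probabilities for Frequent Items in Counter Sketches that Estimate Subset Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ting's Unbiased Space Saving sketch uses one set of $m$ bins both to estimate subset sums and to find frequent items. It meets the variance and inclusion guarantees of a uniform sample of $m$ rows. On long streams, it misses an item of frequency $\alpha/m$ with worst case probability about $e^{-\alpha}$. We show that as $m\to\infty$ this cannot be improved, for any $\alpha$, by any sketch that keeps the inclusion guarantee and accesses labels only through equality tests. This holds even with unlimited auxiliary memory.

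We then determine what such sketches gain if they need only meet the guarantees of a sample of $(1-\delta)m$ rows. In the same limit, the best worst case miss probability is
\[
\exp\left(-\alpha-\left(\tfrac14+o(1)\right)\frac{\alpha^2}{\ln(1/(\alpha\delta))}\right)
\]
as $\alpha\delta\to0$ with $\alpha$ bounded away from 0. A new sketch, tuned to $\alpha$ and $\delta$, attains this bound by using the bins that repeated items leave empty in a sample. The miss probability can be made to vanish if and only if $\alpha\delta\ge1$.
\end{abstract}

\section{Introduction}
A summary of an event stream is commonly asked two kinds of question. One asks for the number of rows belonging to some set of items. The other asks which items are frequent. A uniform sample of rows answers the first without bias, but it may overlook a frequent item. The Misra-Gries \cite{MG} and Space Saving \cite{MAA} sketches never overlook one, but their counts are biased.

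Unbiased Space Saving \cite{Ting} answers both questions with a single set of $m$ bins. Its guarantee for frequent items on arbitrary streams is, however, no better than that of the sample. Theorem 10 of \cite{Ting} gives an item of frequency $\alpha/m$ an inclusion probability of about $1-e^{-\alpha}$, and an example there shows that this is tight for that sketch. If the data are aggregated first, a probability proportional to size sample of $m$ items gives at least $\min\{1,\alpha\}$. At $\alpha=1$, this is the difference between $63\%$ and certainty.

We ask how much of this difference another sketch could recover while remaining about as good a sample. We work with counter sketches, which access labels only by testing them for equality. Our results concern the limit of long streams and many bins, and there are three of them.
\begin{enumerate}
\item If a sketch must keep the inclusion guarantee of a sample of $m$ rows, it can recover nothing. The curve $1-e^{-\alpha}$ cannot be raised at any point.
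\item If it must keep the inclusion and variance guarantees of a sample of $(1-\delta)m$ rows, the exponent gains a term quadratic in $\alpha$. We find this term, including its constant, for small $\alpha\delta$. It depends only logarithmically on $\delta$, so a small concession has a disproportionate effect.
\item The miss probability can be made to vanish exactly when $\alpha\ge1/\delta$. This is the point at which a separate Misra-Gries sketch fits in the remaining $\delta m$ bins.
\end{enumerate}

The quadratic term has the same source in the upper and lower bounds. A sample of rows contains duplicates, and each duplicate frees a bin. Freed bins can be used to check whether recent items recur. A stream can distract these checks with items that recur only briefly, but those items create further duplicates. To keep distracting the sketch, the stream must make the number of free bins grow geometrically. There is room for only about $\ln(1/(\alpha\delta))$ stages of such growth.

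Section \ref{sec:problem} defines the problem and states the results. Section \ref{sec:sketch} gives the new sketch, and section \ref{sec:related} relates it to earlier work. Section \ref{sec:properties} analyzes the sketch, and section \ref{sec:pathological} proves the lower bounds.

\section{The joint estimation problem}\label{sec:problem}
A stream consists of $n$ rows, each labeled by an item. It is fixed independently of the sketch's random choices. Table \ref{tbl:symbols} lists the main notation.

\begin{table}[h]
\centering
\begin{tabular}{c|l}
Symbol & Meaning\\\hline
$n_i$, $n_S$ & Number of rows of item $i$, and of items in the set $S$\\
$n_i(t)$ & Number of rows of item $i$ among the first $t$\\
$\hat N_i$, $\hat N_S$ & Estimates of $n_i$ and $n_S$\\
$\pi_i$ & Probability that the sketch holds label $i$\\
$m$ & Number of bins\\
$s=(1-\delta)m$ & Size of the sample that the sketch must match\\
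$\alpha/m$ & Frequency of the item to be found\\
$L$ & $\ln(1/(\alpha\delta))$
\end{tabular}
\caption{Notation}\label{tbl:symbols}
\end{table}

\subsection{Counter sketches}
A \emph{counter sketch} with $m$ bins holds at most $m$ distinct labels between rows. It has unlimited auxiliary memory and randomness, and it is not told the length of the stream. When a row arrives, the sketch learns only which bin, if any, holds the same label. It then updates its memory and decides which of the held labels and the new label to keep. It reports an estimate $\hat N_i$ for each held label. All other items have estimate 0, and $\hat N_S=\sum_{i\in S}\hat N_i$.

This is the usual equality test model for frequent items \cite{DLM,BKMT}. It contains Misra-Gries, both versions of Space Saving, and Sample and Hold with a fixed capacity. It also contains every $m$ bin sketch obtained from a reduction operation, in the sense of \cite{Ting}, that treats labels symmetrically. It excludes sketches that hash labels, since these can keep information about items they no longer hold.

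Let $\tau=\lceil n/s\rceil$. We say that a sketch \emph{matches a sample of size $s$} if, on every stream,
\begin{align}
&\pi_i\ge1-e^{-n_i/\tau} &&\text{for every item $i$,}\tag{I}\\
&\E\hat N_S=n_S\quad\text{and}\quad\var(\hat N_S)\le n_S\tau &&\text{for every set $S$.}\tag{V}
\end{align}
A \emph{reservoir} keeps one uniformly random row by switching to row $t$ with probability $1/t$. A collection of $\lceil s\rceil$ independent reservoirs, with each sampled row given weight $n/\lceil s\rceil$, satisfies both conditions. Unbiased Space Saving satisfies them with $s=m$, as lemma \ref{lem:uss} confirms.

\subsection{The miss exponent}
The worst case miss probability of a sketch on long streams is
\[
q(\alpha)=\limsup_{n\to\infty}\ \max\ (1-\pi_x),
\]
where the maximum is over streams of $n$ rows and items $x$ with $n_x\ge\alpha n/m$. Let $\ecal_m(\alpha,\delta)$ be the supremum of $-\ln q(\alpha)$ over counter sketches with $m$ bins that match a sample of size $(1-\delta)m$. Write $\ecal^-(\alpha,\delta)$ and $\ecal^+(\alpha,\delta)$ for its lower and upper limits as $m\to\infty$.

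\begin{theorem}\label{thm:main}
Fix $\alpha_0>0$. If $\alpha\ge\alpha_0$, $\delta>0$, and $L=\ln(1/(\alpha\delta))$ is sufficiently large, then both $\ecal^-(\alpha,\delta)$ and $\ecal^+(\alpha,\delta)$ are
\[
\alpha+\frac{\alpha^2}{4L}\left(1+O(L^{-1/2})\right).
\]
The threshold for $L$ and the implied constant depend only on $\alpha_0$.
\end{theorem}

\begin{theorem}\label{thm:inclusion}
Under the hypotheses of theorem \ref{thm:main}, if sketches are required to satisfy only {\rm(I)}, then
$\ecal^+(\alpha,\delta)\le\alpha+\frac{\alpha^2}{2L}(1+O(L^{-1/2}))$.
\end{theorem}

\begin{corollary}\label{cor:uss}
For every $\alpha>0$, $\lim_{m\to\infty}\ecal_m(\alpha,0)=\alpha$, whether or not {\rm(V)} is required. Unbiased Space Saving attains this exponent for all $\alpha$ at once.
\end{corollary}
\begin{proof}
Condition (I) with $s=m$ gives $q(\alpha)\le e^{-\alpha}$, and Unbiased Space Saving satisfies (I) and (V). Condition (I) with $s=m$ also implies (I) for every smaller $s$. Now let $\delta\to0$ in theorem \ref{thm:inclusion}.
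\end{proof}

\begin{theorem}\label{thm:threshold}
Let $0<\delta<1$ and $\alpha>0$. If $\alpha\delta\ge1$, then some counter sketch with $m$ bins matches a sample of size $(1-\delta)m$ and has $q(\alpha)=0$. If $\alpha\delta<1$, then $\ecal^+(\alpha,\delta)<\infty$, even when only {\rm(I)} is required.
\end{theorem}

In the proofs we fix $\alpha$ and $\delta$, then take $m$ large, and finally take $n$ large. Constants in $O$, $\Omega$, and $\Theta$ depend only on $\alpha_0$. Constants in $O_*$ may also depend on $\alpha$ and $\delta$.

\section{Sample and Watch}\label{sec:sketch}
Our sketch keeps a sample of rows and fills the remaining space with a \emph{watch list}. Rows enter the list at $R$ times the sampling rate. Listed items are counted, and the counts are decremented when space runs short. The sample and the list share bins, so the list grows when the sample contains duplicates.

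For this sketch, round $s$ up to $\lceil(1-\delta)m\rceil$ and set
\[
d=m-s,\qquad R=\frac{\alpha}{2L},\qquad\zeta=L^{-1/2}.
\]
For large $m$ we have $\delta m/2\le d\le\delta m$. Fix a number $0<\mu\le\delta/(32(1+R))$ such that $\zeta/\mu$ is an integer. The times $\lceil e^{\mu k}\rceil$ for $k=0,1,\ldots$ are called \emph{checkpoints}.

\begin{algorithm}[h]
Keep $s$ independent reservoirs and a watch list of entries $(label,count,tag)$. The held labels are those appearing in a reservoir or in the list. For row $t$ with label $i$:
\begin{enumerate}
\item Update the reservoirs, and give the row an independent tag $U\sim Uniform(0,1)$.
\item If $i$ is listed, add 1 to its count and replace its tag by $U$ if $U$ is smaller. If $i$ is not listed and $U\le Rs/t$, add the entry $(i,1,U)$.
\item If more than $m$ labels are held, empty the list. Call this an \emph{overflow}.
\item If $t$ is a checkpoint:
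\begin{itemize}
\item Delete all entries whose tag exceeds $Rs/t$.
\item Draw a cap $C$ uniformly from the integers in $[m-d/2,\ m-d/4]$.
\item While more than $C$ labels are held, perform a \emph{round}: subtract the \emph{step} $\mu Rt/m$ from every count and delete entries with count $\le0$.
\end{itemize}
\end{enumerate}
Estimate $n_i$ by $n/s$ times the number of reservoirs with label $i$.
\caption{Sample and Watch}\label{alg:sw}
\end{algorithm}

The loop ends because $C\ge s$. The sketch is a counter sketch with $m$ bins and stores $O(m)$ numbers in addition to the labels. The reservoirs are never disturbed, so (I) and (V) hold on every stream.

\section{Related sketches and lower bounds}\label{sec:related}
\subsection{Unbiased Space Saving}
When a row's label is not held, Unbiased Space Saving increments a smallest bin. It gives that bin the new label with probability one over the resulting count. Its unbiasedness and its inclusion bound are due to Ting \cite{Ting}. We verify the exact form used here, in which $n/m$ is rounded up.

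\begin{lemma}\label{lem:uss}
Unbiased Space Saving with $m$ bins matches a sample of size $m$.
\end{lemma}
\begin{proof}
Before each of the $n$ rows, the smallest count is at most $\tau-1$. An update is therefore an exact increment followed by a mean preserving random step that moves counts only within $[0,\tau]$. This gives unbiasedness. It also shows that the random step preserves $\E f(\hat N_i)$ whenever $f$ is affine on $[0,\tau]$.

An increment multiplies $f(z)=(1-z/\tau)_+$ by at most $1-1/\tau$. Hence $1-\pi_i\le(1-1/\tau)^{n_i}$, which gives (I). An increment raises $f(z)=z\max\{z,\tau\}$ by at most $\tau+2z$. Hence $\E\hat N_i^2\le n_i\tau+n_i^2$. Finally, for any two items, the random step either leaves one count unchanged or makes their product zero. All covariances are therefore nonpositive, and (V) follows.
\end{proof}

\subsection{Lower bounds for counters and samples}
Demaine, L\'opez-Ortiz, and Munro \cite{DLM} show that the frequency $1/(m+1)$ detected by Misra-Gries with $m$ counters is optimal in the worst case. Bose, Kranakis, Morin, and Tang \cite{BKMT} show that randomized counter algorithms also have error of order $n/m$. Our lemma \ref{lem:hide} is the standard relabeling argument for this model. Those bounds impose no sampling requirement, so they place no restriction on the miss probability when $\alpha\ge1$.

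Cohen, Duffield, Kaplan, Lund, and Thorup \cite{CDKLT} show that no summarization scheme for unaggregated data is exactly variance optimal. Their result concerns the variance itself. We fix an attainable variance guarantee and ask what else the bins can do.

Planting one item among distinct ones is the basis of the needle problem \cite{LZ,BGLWWZ}, and the proof of theorem \ref{thm:inclusion} uses independent planting of that kind. Needle lower bounds apply to general memory, but they lose at least constant factors in space. They therefore cannot separate $m$ bins from $(1-\delta)m$.

\subsection{Sample and Hold}
Counting an item once one of its rows is sampled is the idea of Sample and Hold \cite{GM,EV}. Our watch list combines it with the decrement of Misra-Gries. Braverman and Ostrovsky \cite{BO} discard sampled items that recur too slowly. Jayaram, Woodruff, and Zhou \cite{JWZ} show that sampled counters with pruning find $\ell_2$ heavy hitters with polylogarithmic overhead. They also describe streams in which items that are heavy only locally hide a frequent item.

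The quadratic exponent in theorem \ref{thm:main} is an $\ell_2$ effect of this kind, since the number of duplicates in a sample behaves like a second moment. Our contribution is to pay for the watch list with those duplicates and to show that the resulting trade-off is optimal.

\section{Sketch properties}\label{sec:properties}
We prove that Sample and Watch attains the exponent in theorem \ref{thm:main}. The main step shows that the decrements take only about half of the count of a frequent item. About half of the item's rows then have the property that admitting any one of them keeps the item listed to the end.

Fix a stream and an item $x$ with $n_x\ge\alpha n/m$. Starting from the last checkpoint at or before $n$, move back $\zeta/\mu$ checkpoints at a time until first reaching a time at most $n/m^2$. Call the times visited $T_0<\cdots<T_W$. For large $n$,
\[
e^{\zeta/2}\le T_w/T_{w-1}\le e^{2\zeta},
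\]
and $[T_0,n]$ contains $O_*(\log m)$ checkpoints.

Define the \emph{reference run} to use the same random choices as the actual run, except that $x$ is removed from the list after time $T_0$ and is never admitted again. The reference run does not depend on the tags of the rows of $x$ after $T_0$.

\subsection{Total decrement}
\begin{lemma}\label{lem:decrement}
With probability $1-O_*(\log m/m)$, the steps of all rounds after $T_0$ in the reference run sum to at most
\[
\Lambda=(1+O(\zeta))\frac{\alpha n}{2m}.
\]
\end{lemma}
\begin{proof}
Let $\psi(y)=y-1+e^{-y}$. For $y\ge0$ and $0\le c\le1$,
\begin{equation}\label{eq:psi}
ye^{-y}\le\psi'(y),\qquad y\min\{y,1\}\le3\psi(y),\qquad\psi(cy)\ge c^2\psi(y).
\end{equation}
These follow, respectively, from $1+y\le e^y$, from $\psi(y)\ge y^2/2-y^3/6$ and convexity, and from concavity of $\psi'$. We also use a consequence of the Efron-Stein inequality. If changing one of $s$ independent variables changes a function by at most $c$, then its variance is at most $sc^2$.

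Consider a window $(a,b]=(T_{w-1},T_w]$. Put $h=s/b$ and define the nondecreasing function
\[
\Phi_b(t)=d/4+\sum_i\psi(hn_i(t)).
\]
We show that $\Phi_b$ controls both the number of free bins and the total count available to be decremented.

\emph{Free bins.} Let $A(t)$ be the set of labels in the reservoirs, and let $y_i=sn_i(t)/t$. Since $(1-y/s)^s\ge e^{-y}(1-y^2/s)\ge e^{-y}-y/s$ for $0\le y\le s$,
\[
\E(s-|A(t)|)=\sum_i\left(y_i-1+(1-y_i/s)^s\right)\ge\sum_i\psi(y_i)-1.
\]
The variance of $|A(t)|$ is at most $s$. At any checkpoint $t\in(a,b]$, Chebyshev's inequality gives, with probability $1-O_*(1/m)$,
\begin{equation}\label{eq:free}
C-|A(t)|\ge d/2+s-|A(t)|\ge\Phi_b(t).
\end{equation}

Call a round \emph{full} if another round follows it at the same checkpoint. Let $\lambda_t$ be the sum of the steps of the full rounds at $t$. In a full round, more than $C-|A(t)|\ge d/2$ entries with labels outside $A(t)$ survive, and each loses a whole step. Each row adds at most 1 to the counts, so $\sum_{t\le b}\lambda_t\le2b/d$ always.

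\emph{Available counts.} For $t\in(a,b]$, let $X_i(t)$ be the number of integers $1\le r\le n_i(t)$ such that
\begin{enumerate}
\item[(a)] at time $b$, no reservoir contains one of the first $r$ rows of $i$, and
\item[(b)] one of the first $\max\{r,n_i(a)\}$ rows of $i$ has tag at most $Rs/a$.
\end{enumerate}
We claim that $X_i(t)$ bounds the count that $i$ loses at those checkpoints in $(a,t]$ at which it is not in the sample. Let $t^*$ be the last such checkpoint. A row in a reservoir at time $b$ has been there since it arrived, so (a) holds for all $r\le n_i(t^*)$. The count of $i$ at time $a$ is at most $n_i(a)$, and it is zero unless (b) holds for $r\le n_i(a)$. For larger $r$, the $r^{th}$ row of $i$ is counted only if (b) holds. This proves the claim.

Thus, if \eqref{eq:free} holds throughout the window,
\[
\sum_{a<u\le t}\lambda_u\Phi_b(u)\le M(t):=\sum_i\min\{X_i(t),\,2b/d\}.
\]
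Let $\kappa=Rb^2/(as)$, so that $Rs/a=\kappa h^2$. Events (a) and (b) are independent. Their probabilities are at most $e^{-hr}$ and $\kappa h^2\max\{r,n_i(a)\}$. Using \eqref{eq:psi} and comparing the first sum below with an integral,
\begin{align*}
\E X_i(t)/\kappa
&\le h\sum_{r\le n_i(t)}hre^{-hr}+h^2n_i(a)\sum_{r\le n_i(a)}e^{-hr}\\
&\le\psi(hn_i(t))+h^2n_i(t)+3\psi(hn_i(a)).
\end{align*}
The middle terms sum to at most $s^2/b$, which is at most $d/2$ for large $n$. Hence
\[
\E M(t)\le\kappa\left(\Phi_b(t)+3\Phi_b(a)-d/2\right).
\]
Given the tags, $M(t)$ is a function of the $s$ rows sampled at time $b$, and its variance is at most $s(4b/d)^2$. Its conditional mean is a sum over items of independent terms in $[0,2b/d]$ whose total is at most $b$. So $\var(M(t))=O_*(b^2/m)$, while $\kappa d\ge R\delta b/2$. By Chebyshev's inequality and a union bound, with probability $1-O_*(\log m/m)$, both \eqref{eq:free} and
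\begin{equation}\label{eq:budget}
\sum_{a<u\le t}\lambda_u\Phi_b(u)\le\kappa\left(\Phi_b(t)+3\Phi_b(a)\right)
\end{equation}
hold at every checkpoint of every window. Assume that they do.

\emph{Summation.} Call a checkpoint $t\in(a,b]$ \emph{low} if $\Phi_b(t)\le m/R$. The low checkpoints form an initial part of the window. Let $\phi_1\le\cdots\le\phi_k$ be the values of $\Phi_b$ at them. If there are any, summation by parts in \eqref{eq:budget}, with the nonincreasing weights $1/\phi_j$, gives
\[
\sum_{u\text{ low}}\lambda_u\le\kappa\left(4+\sum_{j=2}^k\frac{\phi_j-\phi_{j-1}}{\phi_j}\right)
\le\kappa\left(4+\ln\frac{\min\{\Phi_b(b),m/R\}}{\min\{\Phi_b(a),m/R\}}\right).
\]
The final bound also holds if there are none. Define
\[
\ell_w=\ln\frac{\min\{\Phi_{T_w}(T_w),m/R\}}{d/4},\qquad\text{so that}\quad0\le\ell_w\le L+\ln(16L).
\]
By \eqref{eq:psi}, $\Phi_b(a)\ge e^{-4\zeta}\Phi_a(a)$. The low checkpoints of window $w$ therefore contribute at most $e^{2\zeta}(RT_w/s)(5+\ell_w-\ell_{w-1})$. We have $\sum_wT_w=O(n/\zeta)$ and $\sum_wT_w(\ell_w-\ell_{w-1})\le n\ell_W$. All low checkpoints together contribute at most
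\[
e^{2\zeta}\frac{Rn}{s}\left(L+\ln(16L)+O(1/\zeta)\right)=(1+O(\zeta))\frac{RLn}{m}.
\]
At the other checkpoints, a full round takes its step from more than $m/R$ entries. These contribute at most $Rn/m$ in total. Each checkpoint has at most one round that is not full, and such rounds contribute at most $\sum_t\mu Rt/m=O(Rn/m)$. The lemma follows because $RL=\alpha/2$.
\end{proof}

\subsection{Inclusion of frequent items}
The cap is random so that a single item is unlikely to influence the decrements.

\begin{lemma}\label{lem:couple}
With probability $1-O_*(\log m/m)$, neither run overflows after $T_0$, and the two runs perform the same number of rounds at every checkpoint.
\end{lemma}
\begin{proof}
After a checkpoint $t$, at least $d/4$ bins are empty. Until the next checkpoint $t'$, row $u$ can add a label only if a reservoir takes it or its tag is at most $Rs/u$. These events are independent across rows. Their expected number is at most $(1+R)s\ln(t'/t)\le2(1+R)m\mu\le d/8$. An overflow therefore has probability $O_*(1/m)$ in each such interval.

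Suppose there has been no overflow or disagreement before the rounds at checkpoint $t$. The two lists then differ only in $x$. Let $\nu_j$ be the number of labels the reference run would hold after $j$ rounds. The actual run would hold $\nu_j$ or $\nu_j+1$. The counts total at most $t$, so the reference run has at most $2m/(\mu Rd)=O_*(1)$ full rounds. The runs can disagree only if $C$ equals one of the first $O_*(1)$ values $\nu_j$. These values are fixed before $C$ is drawn, so this has probability $O_*(1/m)$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound on $\ecal^-$ in theorem \ref{thm:main}]
Condition on all randomness except the tags of the rows of $x$ after $T_0$. This fixes the reservoirs and the reference run. Define a path that starts at 0 at time $T_0$, rises by 1 at each row of $x$, and falls by the step at each round of the reference run. On the event in lemma \ref{lem:decrement}, it ends at a height $F\ge n_x-T_0-\Lambda$.

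Call a row of $x$ \emph{safe} if the path afterwards stays strictly above its value just before that row. The last upcrossing of each level in $[0,F)$ occurs at a safe row. One row crosses an interval of levels of length 1, so there are at least $F$ safe rows.

Suppose a safe row has tag at most $Rs/n$ and the event in lemma \ref{lem:couple} occurs. After that row, $x$ is listed in the actual run. Its tag passes every later test and its count stays positive, so it is held at time $n$. Hence
\[
1-\pi_x\le(1-n_x/n)^s\,(1-Rs/n)^{n_x-T_0-\Lambda}+O_*(\log m/m).
\]
This bound is uniform over streams. Since $T_0\le n/m^2$, letting $n\to\infty$ and then $m\to\infty$ gives
\[
\ecal^-(\alpha,\delta)\ge(1-\delta)\alpha+(1-O(\zeta))R\alpha/2.
\]
Finally, $R\alpha/2=\alpha^2/(4L)$ and $\delta\alpha=e^{-L}=O(\zeta\alpha^2/L)$.
\end{proof}

\section{Pathological sequences}\label{sec:pathological}
We now show that every counter sketch meeting the sampling guarantees must sometimes miss a frequent item. In this section $s=(1-\delta)m$. Conditions (I) and (V) apply at every time $t$, with $\tau=\lceil t/s\rceil$, because a prefix of a stream is a stream.

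\subsection{Hiding an item}
A \emph{burst} is a run of consecutive rows with a common label that appears nowhere else. After a burst has ended, its label cannot return to the sketch once it is absent. We then say that the burst has been \emph{dropped}.

\begin{lemma}\label{lem:hide}
Fix a stream and the random choices of a counter sketch. Let $\mathcal T$ be a set of bursts, each dropped before the next one in $\mathcal T$ begins, with the last dropped by the end of the stream. If all bursts in $\mathcal T$ are given the same new label $x$, then the sketch does not hold $x$ at the end of the modified stream.
\end{lemma}
\begin{proof}
The relabeling can change the outcome of an equality test only if a row of one burst in $\mathcal T$ arrives while another is held. This never happens in the original run. By induction on the rows, the two runs receive the same outcomes and make the same decisions.
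\end{proof}

\subsection{A stream of growing bursts}
Assume the hypotheses of theorem \ref{thm:main}, and set
\begin{gather*}
\eps=1/\lceil L^2\rceil,\qquad K=\lceil\alpha\rceil/\eps^2,\qquad\gamma=\eps/K,\qquad L'=L-8\ln(1/\eps),\\
G=\left\lfloor2\eps(1-\eps)^2m/\alpha\right\rfloor,\qquad
r_k=\left\lceil\lceil\alpha\rceil\,\eps^{-3}e^{(K-k)L'/K}\right\rceil\quad(1\le k\le K).
\end{gather*}
The \emph{base stream} starts with $(1-\eps)n$ rows with distinct labels. These are followed by $K$ \emph{blocks} of $\gamma n$ rows each. Block $k$ consists of $r_k$ \emph{segments}, a segment consists of $1/\eps$ \emph{periods}, and a period consists of $G$ bursts. All bursts in a block have the same length. We take $n$ among the infinitely many values for which the lengths are integers, and we reserve the word burst for those in the blocks.

Block $k$ has $B_k=r_kG/\eps$ bursts of length $\beta_kn/m$, where $\beta_k=\gamma m/B_k=\Theta(\eps^3/r_k)$. The $\beta_k$ are nondecreasing. Since $e^{-L'}=\alpha\delta/\eps^8$ and $L'/K\le\eps$, they satisfy
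\begin{equation}\label{eq:beta}
\beta_1=\Omega(\delta/\eps^2),\qquad\beta_K=O(\eps^6/\alpha),\qquad
\sum_{l\le k}\frac{\beta_l}{\beta_k}\le(1+O(\eps))\frac K{L'}.
\end{equation}
For a burst $j$ in block $k$, put $y_j=\beta_k/(1-\eps)$. Let $Q_k$ be the sum of $y_j^2$ over the first $k$ blocks, and let $\sigma_k=2\delta m+Q_k/2$. Then $Q_k=(1-\eps)^{-2}\gamma m\sum_{l\le k}\beta_l$, and \eqref{eq:beta} gives
\begin{equation}\label{eq:sums}
\begin{gathered}
\sum_jy_j=\frac{\eps m}{1-\eps},\qquad\sigma_K=O(\eps^7m/\alpha),\\
\sum_kB_k\sigma_k\le\eps^2m^2\left(\frac1{2L'}+O(\eps)\right).
\end{gathered}
\end{equation}

The next lemma shows that (I) leaves an expected number of at most $\sigma_k$ bins to spare. Let $\pi_j(t)$ be the probability that burst $j$ is held at time $t$ on the base stream, and let $e_j(t)=(\pi_j(t)-y_j)_+$.

\begin{lemma}\label{lem:spare}
Under {\rm(I)}, $\sum_je_j(t)\le\sigma_k$ at every time $t$ in block $k$, including both endpoints.
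\end{lemma}
\begin{proof}
For each item let $z_i=n_i(t)/\tau$. For bursts, $z_j\le y_j$. As $n\to\infty$,
\begin{equation}\label{eq:moments}
\sum_iz_i\ge s-o(1),\qquad\sum_iz_i^2\le Q_k+o(1).
\end{equation}
By (I), every quantity $\pi_i(t)-z_i+z_i^2/2$ is nonnegative. For a burst it is therefore at least $e_i(t)$. The sum of these quantities is at most $m-s+Q_k/2+o(1)\le\sigma_k$.
\end{proof}

This bound on the mean does not prevent a sketch from occasionally storing an entire period of bursts. The variance guarantee makes that rare. Call a block \emph{crowded} if more than $7\gamma m$ of its own labels are held at some time during the block.

\begin{lemma}\label{lem:crowded}
Under {\rm(V)}, each block is crowded with probability $O(\eps^4)$.
\end{lemma}
\begin{proof}
Let $S$ be the set of labels in the block. At the end of the block, let $Y$ be the number of bins that are empty or hold a label in $S$. The other $m-Y$ labels were held throughout the block. So at no time in the block were more than $Y$ labels of $S$ held.

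At the end of the block, give a bin the value $v=\hat N_i/\tau$ if it holds $i$, and $v=0$ if it is empty. Let $D$ be the sum of $(1-v)^2$ over all $m$ bins. Since $1\le2v+(1-v)^2$ for all real $v$,
\[
Y\le2\hat N_S/\tau+D.
\]
By (V) and \eqref{eq:moments}, $\E D\le m-\sum_iz_i+\sum_iz_i^2\le2\sigma_K$. Markov's inequality and \eqref{eq:sums} give $P(D>\gamma m)=O(\eps^4)$. Also by (V), the mean and variance of $\hat N_S/\tau$ are at most $2\gamma m$. It therefore exceeds $3\gamma m$ with probability at most $2/(\gamma m)$, which is below $\eps^4$ for large $m$. Outside these two events, $Y\le7\gamma m$.
\end{proof}

\subsection{The sharp bound}
We place $x$ so that the gap between its consecutive bursts is uniformly distributed. Holding a burst for one extra position then exposes $x$ with probability at most about half the square of its density. Using this placement independently in each segment turns the miss probability into a product. To deal with crowded blocks, we omit a few blocks at random.

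\begin{proof}[Proof of the upper bound on $\ecal^+$ in theorem \ref{thm:main}]
In each segment, independently choose a uniformly random pair of distinct residues modulo $G$. \emph{Mark} the bursts whose positions have these residues. Also choose a uniformly random set of $\eps K$ blocks to \emph{omit}. Give the label $x$ to each marked burst that is neither in an omitted block nor in the last period of its segment. For every outcome,
\[
n_x=2\eps(1-\eps)^2n/G\ge\alpha n/m.
\]

Fix the sketch's random choices and run it on the base stream. Call a segment \emph{clean} if each of its marked bursts, except the last, is dropped before the next marked burst begins. If all segments outside the omitted blocks are clean, then lemma \ref{lem:hide} shows that $x$ is missed.

For a burst $v$, let $H_v$ be the number of bursts that are held just before $v$ begins, lie in the same segment, and precede $v$ by at most $G-1$ positions. Consecutive marked bursts in a segment are at most $G-1$ apart. Any two bursts of a segment that are this close are both marked with probability $2/(G(G-1))$. A segment $J$ thus fails to be clean with probability at most
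\[
p_J=\frac2{G(G-1)}\sum_{v\in J}H_v.
\]
Taking expectations over the sketch, lemma \ref{lem:spare} gives $\E H_v\le(G-1)y_v+\sigma_k$ for $v$ in block $k$. By \eqref{eq:sums},
\begin{equation}\label{eq:hazard}
\E\sum_Jp_J\le\frac2G\sum_vy_v+\frac2{G(G-1)}\sum_kB_k\sigma_k
\le\alpha+\frac{\alpha^2}{4L'}+O(\eps\alpha^2).
\end{equation}
In a block that is not crowded, $p_J\le14\gamma m/(\eps(G-1))=O(\eps)$.

Let $c$ be the number of crowded blocks. By lemma \ref{lem:crowded}, $\E c=O(K\eps^4)=O(\eps^2\alpha)$. The event $\mathcal G=\{c\le\eps K/2\}$ therefore has probability $1-O(\eps^3)$. For a run in $\mathcal G$, all crowded blocks are omitted with probability
\[
\prod_{i=0}^{c-1}\frac{\eps K-i}{K-i}\ge(\eps/2)^c.
\]
The marks in different segments are independent, and $1-p\ge e^{-(1+O(\eps))p}$ for $p=O(\eps)$. For such a run, $x$ is therefore missed with probability at least $e^{-Z}$, where
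\[
Z=c\ln(2/\eps)+(1+O(\eps))\sum_Jp_J.
\]
Since $Z\ge0$, Jensen's inequality conditional on $\mathcal G$ bounds the overall miss probability below by
\[
P(\mathcal G)\exp\left(-\frac{\E Z}{P(\mathcal G)}\right)
\ge\exp\left(-\alpha-\frac{\alpha^2}{4L'}-O(\eps\alpha^2)\right),
\]
where we used \eqref{eq:hazard}. Some fixed choice of marks and omitted blocks gives a stream with at least this miss probability. The result follows from $\eps\le L^{-2}$ and $L'=L-O(\ln L)$.
\end{proof}

\subsection{Sketches with no variance guarantee}
Without (V), lemma \ref{lem:crowded} is unavailable. We mark bursts independently instead, which doubles the second term of the bound.

\begin{proof}[Proof of theorem \ref{thm:inclusion}]
Mark each burst of the base stream independently with probability $\rho=(1+\eps)\alpha/(\eps m)$, and give the marked bursts the label $x$. Let $t_v$ be the time just before burst $v$. Let $A_j$ be the event that $j$ is marked and that, in the run on the base stream, $j$ is held at time $n$ or at $t_v$ for some later marked burst $v$. If no $A_j$ occurs, then $x$ is missed by lemma \ref{lem:hide}.

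For a marked $j$, the event $A_j$ is decided at the start of the next marked burst, or at time $n$ if there is none. Any given burst is the next marked one with probability at most $\rho$. Hence
\[
P(A_j)\le\rho y_j+\rho^2\sum_ve_j(t_v)+\rho e_j(n).
\]
Lemma \ref{lem:spare} and \eqref{eq:sums} give $\sum_jP(A_j)\le\alpha+\alpha^2/(2L')+O(\eps\alpha^2)$.

Given the sketch's random choices, each $A_j$ is increasing in the marks and has probability at most $\rho$. For large $m$, $\rho\le\eps$. Harris's inequality \cite{Harris} states that decreasing events in a product space of bits occur together with at least the product of their probabilities. Apply it to the complements of the $A_j$, and then apply Jensen's inequality over the sketch. This gives
\[
P(\text{no $A_j$ occurs})\ge\exp\left(-\alpha-\frac{\alpha^2}{2L'}-O(\eps\alpha^2)\right).
\]

It remains to ensure that $x$ is frequent. The variable $mn_x/n$ is a sum of independent terms in $[0,\beta_K]$ and has mean $(1+\eps)\alpha$. By the Chernoff bound and \eqref{eq:beta}, it is below $\alpha$ with probability at most $\exp(-\Omega(\alpha^2/\eps^4))$. For large $L$, this is at most $\eps$ times the displayed bound. Discarding these outcomes changes only the $O(\eps\alpha^2)$ term. Some remaining outcome gives the required stream.
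\end{proof}

\subsection{Guaranteed inclusion}
\begin{proof}[Proof of theorem \ref{thm:threshold}]
Suppose $\alpha\delta\ge1$. Run $\lceil(1-\delta)m\rceil$ reservoirs beside a Misra-Gries sketch with $d=\lfloor\delta m\rfloor$ counters. The latter holds every item with more than $n/(d+1)$ rows \cite{MG}, and $n/(d+1)<\alpha n/m$.

Now suppose $\alpha\delta<1$, and choose $\delta'$ with $\delta<\delta'<1/\alpha$. We use a new stream. Take an integer $K\ge2$ so large that
\[
\delta+\frac1K\sum_{k=1}^K\frac2k<\delta'\qquad\text{and}\qquad\frac1{\delta'+3/K}-\frac1{K^2}\ge\alpha.
\]
The stream consists of $K$ blocks of $K^2m$ bursts, all of the same large length. Let $Y_k$ be $m$ minus the number of labels from earlier blocks that are held at the end of block $k$. At most $Y_k$ labels of block $k$ are held at any time during that block. By (I),
\[
\E Y_k\le m-(1-1/k)(1-K^{-2})s+o(1)\le(\delta+2/k)m.
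\]
By Markov's inequality, the average of the $Y_k$ is at most $\delta'm$ with probability at least some $c_0>0$ that does not depend on $m$.

Let $h=\lceil m/K\rceil$. Choose $g_1,\ldots,g_K$ independently and uniformly from $\{h,2h,\ldots,(K+1)h\}$. Cut block $k$ into $\lfloor K^2m/g_k\rfloor\le K^3$ stretches of $g_k$ bursts, ignoring any remainder. Give the label $x$ to one uniformly random burst in each stretch.

Fix a run in which the average of the $Y_k$ is at most $\delta'm$. With probability $(K+1)^{-K}$, we have $g_k=h(\lceil Y_k/h\rceil+1)$ for all $k$. In that case at least $h$ bursts of each stretch are dropped by its end. Lemma \ref{lem:hide} then applies with probability at least $(K+1)^{-K^4}$. Moreover, for large $m$ the average of the $g_k$ is at most $(\delta'+3/K)m$. By convexity, the number of relabeled bursts is at least
\[
\sum_k\left(\frac{K^2m}{g_k}-1\right)\ge\frac{K^3}{\delta'+3/K}-K\ge\alpha K^3.
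\]
There are $K^3m$ bursts in all, so $n_x\ge\alpha n/m$. Averaging gives $q(\alpha)\ge c_0(K+1)^{-K-K^4}$ for all large $m$.
\end{proof}

\section{Conclusion}
For counter sketches with many bins on long streams, the inclusion bound $1-e^{-\alpha}$ of Unbiased Space Saving cannot be raised at any frequency while its guarantee is kept at the others. Relaxing the sampling guarantees by a fraction $\delta$ adds $(1/4+o(1))\,\alpha^2/\ln(1/(\alpha\delta))$ to the best miss exponent when $\alpha\delta$ is small. Sample and Watch attains this gain. Certain inclusion becomes possible only at $\alpha=1/\delta$.

The lower bounds do not apply to sketches that hash labels. The analysis of Sample and Watch has an additive error of order $\log m/m$ with constants depending on $\alpha$ and $\delta$, so we make no claim about small sketches. It also remains open whether one sketch can attain the optimal exponent for all $\alpha$ at once when $\delta>0$.

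\end{document}
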